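\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\Xs}{X_{\mathrm{shape}}}
\newcommand{\Xn}{X_{\mathrm{noise}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[A multiscale denoising lattice algorithm]{A multiscale denoising lattice algorithm with an optimal stability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Refined Characteristic Lattice Algorithm (RCLA) of Choi, Oh, Park and Yang removes Poisson noise from a point cloud in $\mathbb R^m$ by counting points in cells of side $\delta$. Its stability theorem bounds the bottleneck error by $\sqrt m\,\delta$ on the event that every cell is classified correctly. It leaves open how much noise can be tolerated.

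We give a multiscale lattice algorithm with the same error bound and a failure probability that no algorithm can improve, up to constant factors in the exponent and in the noise intensity. The only assumption on the shape is a lower bound on the number of its points in each ball centered on it. We deduce the minimax bottleneck error as a function of the noise intensity. It changes form when the dimension of the shape crosses $m/2$. For $N$ points on a circle in the plane and noise intensity $N^2$, RCLA is inconsistent for every choice of its parameters, while the new algorithm has error $O(\log N/N)$.
\end{abstract}

\keywords{Persistent homology, Denoising, Data reduction, Stability theorem, Poisson point process, Minimax rate}
\subjclass[2020]{Primary: 55N31. Secondary: 62R40, 62C20.}

\maketitle

\section{Introduction}

The Vietoris--Rips barcode of a point cloud records its components, loops and cavities at all scales. It is expensive to compute for a large cloud, and a few stray points can change it completely. One therefore wants a preprocessing step that shrinks the cloud, removes the noise, and provably keeps the barcode.

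Several guarantees of this kind are known. Without noise, Chazal, Glisse, Labru\`ere and Michel \cite{CGLM} obtained the rate $(\log N/N)^{1/b}$ for $N$ samples from a measure that gives mass at least $ar^b$ to balls of radius $r$ centered on its support. Smooth manifolds can be estimated in uniform clutter when a fixed proportion of the sample lies on the manifold \cite{AL,GPVW}; see \cite{KR} for a recent approach through degree-\v Cech complexes. The median-of-means method of \cite{VSFK} handles a minority of arbitrary outliers. The Declutter algorithm \cite{BDWW} needs no smoothness, but it assumes that nearest-neighbor distances are large away from the shape.

The closest work is that of Choi, Oh, Park and Yang \cite{COPY}. They observe $X=\Xs\cup\Xn$, where $\Xs$ is a finite set and $\Xn$ is a homogeneous Poisson point process (HPPP) of intensity $\lambda$. Their algorithm, RCLA, keeps one point from each lattice cell of side $\delta$ that holds at least $k$ points. By \cite[Theorem 3.7]{COPY}, the barcodes of the output are within $\sqrt m\,\delta$ of those of $\Xs$ with probability at least $1-\alpha-\beta$. Here $\alpha$ is the probability of keeping some cell that misses $\Xs$, and $\beta$ is the probability of discarding some cell that meets it. This requires every cell to reveal the shape by itself, even if it holds only one shape point. The theorem gives neither a rate nor a limit on what other methods could do.

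We introduce the Multiscale Characteristic Lattice Algorithm (MCLA), which replaces the count by a score computed recursively over dyadic subcubes. We assume only that each ball of radius $r$ centered on $\Xs$ contains at least $\phi(r)$ shape points. The answer is governed by the scale $\xi$ defined by
\[
\int_h^{\xi}\frac{\phi(r)^2}{r^{m+1}}\,dr=\lambda,\qquad\text{where }\phi(h)=1,
\]
and by the quantity $I=\log\bigl(2+\frac1{\lambda h^m}\bigr)\,\phi(\delta)/\phi(\xi)$. Our results are the following. In the first two, $\xi$ is computed with $\lambda$ multiplied by a suitable constant.
\begin{enumerate}
\item MCLA has bottleneck error at most $\sqrt m\,\delta$ in all degrees, except with probability $2\delta^{-m}e^{-cI}$. It runs in near-linear time, and a slower variant needs no knowledge of $\phi$ (Section~\ref{sec:mcla}).
\item On some admissible shape, every algorithm has error above $\sqrt m\,\delta$ with probability at least $\frac18\min\{1,\delta^{-m}e^{-CI}\}$. This gives the minimax error for every $\lambda\ge1$, up to constant factors in the error and in $\lambda$ (Section~\ref{sec:all}).
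\item No analysis of RCLA can give such a guarantee. On a circle of $N$ points with $\lambda\ge N^2$, its error stays bounded away from zero for all $(\delta,k)$ (Section~\ref{sec:rcla}). MCLA remains consistent up to $\lambda=cN^2\log N$.
\item For $\phi(r)=Nr^b$ we obtain explicit rates, with a transition at $b=m/2$. In particular, the noise-free rate of \cite{CGLM} is still attained in the presence of $cN^{m/b}$ noise points (Section~\ref{sec:app}).
\end{enumerate}

Several ingredients come from elsewhere. Multiscale tests for smooth filaments in uniform clutter are due to Arias-Castro, Donoho and Huo \cite{ADH}. Our score is the likelihood ratio for Mandelbrot's fractal percolation \cite{Man}. Its variance obeys a recursion familiar from hierarchical pinning models \cite{DHV}, and Lemma~\ref{lem:good} uses a spine decomposition in the spirit of \cite{LPP}. Chatterjee and Zeitouni \cite{CZ} accumulated weak evidence over many scales to detect a lattice path in Gaussian noise. Lemma~\ref{lem:amp} achieves a similar amplification for arbitrary sets by a different argument. The lower bound uses the second moment method through the overlap of two independent structures, as in \cite{ACHZ}.

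Section~\ref{sec:pre} fixes the model. Section~\ref{sec:mcla} presents MCLA and its stability theorem, and Section~\ref{sec:opt} compares it with other algorithms. Section~\ref{sec:app} treats $b$-dimensional shapes, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

For a nonempty compact $Y\subset\mathbb R^m$, the complex $VR_\varepsilon(Y)$ consists of the finite subsets of $Y$ of Euclidean diameter at most $2\varepsilon$. Let $B_n(Y)$ be the barcode of this filtration in degree $n$, over a fixed field. Write $d_B$ and $d_H$ for the bottleneck and Hausdorff distances, and put
\[
\err(Y,Y')=\sup_{n\ge0}d_B\bigl(B_n(Y),B_n(Y')\bigr).
\]

\begin{proposition}[\cite{CCGMO,CdSO}]\label{prop:stab}
For nonempty compact $Y,Y'\subset\mathbb R^m$, we have $\err(Y,Y')\le d_H(Y,Y')$.
\end{proposition}

Let $\mathcal D=[0,1)^m$. We observe $X=\Xs\cup\Xn$, where $\Xs\subset\mathcal D$ is a fixed finite set and $\Xn$ is an HPPP on $\mathcal D$ with known intensity $\lambda>0$. The two sets are almost surely disjoint. Let $U(x,r)$ be the closed ball for the maximum norm.

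Fix $b\in(0,m]$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $b$ and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

\begin{definition}
A \emph{profile} is a function $\phi:(0,\infty)\to(0,\infty)$ such that $\phi(1)\ge1$ and
\begin{equation}\label{eq:profile}
t^b\,\phi(r)\le\phi(tr)\le t^m\,\phi(r)\qquad(r>0,\ t\ge1).
\end{equation}
A nonempty finite set $S\subset\mathcal D$ is \emph{$\phi$-dense} if $|S\cap U(x,r)|\ge\phi(r)$ for all $x\in S$ and $0<r\le1$.
\end{definition}

The basic example is $\phi(r)=Nr^b$, but a profile may have different exponents at different scales. Every profile is an increasing homeomorphism of $(0,\infty)$. Define
\[
h=\phi^{-1}(1),\qquad \mu=\lambda h^m,\qquad \kappa=\log(2+1/\mu),
\]
\[
\mathcal E(r)=\int_h^r\frac{\phi(y)^2}{y^{m+1}}\,dy,\qquad
\xi(\lambda)=\max\{r\in[h,1]:\mathcal E(r)\le\lambda\}.
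\]
Let $K=K(m,b)$ be a sufficiently large constant, and put
\[
\xi_+=\xi(K\lambda),\qquad \xi_-=\xi(\lambda/K),\qquad
I_\pm(\delta)=\kappa\,\frac{\phi(\delta)}{\phi(\xi_\pm)}.
\]
The size of $K$ matters only in \eqref{eq:s} and in Lemmas~\ref{lem:amp} and~\ref{lem:second}. The other constants in those arguments do not depend on it.

The following recursion drives both the upper and the lower bound.

\begin{lemma}\label{lem:rec}
Let $x_u,\dots,x_J>0$ have sum at most $1/3$. Let $\ell_u,\dots,\ell_J\ge0$ satisfy $\ell_J\le x_J$ and $\ell_{j-1}\le(x_{j-1}/x_j)(e^{\ell_j}-1)$ for $u<j\le J$. Then $\ell_j\le2x_j$ for all $j$.
\end{lemma}

\begin{proof}
Since $e^\ell-1\le\ell e^\ell$, we have $\ell_j/x_j\le\exp\sum_{i>j}\ell_i$. By downward induction the right side is at most $e^{2/3}<2$.
\end{proof}

We also use a standard form of Le Cam's inequality.

\begin{lemma}\label{lem:lecam}
If $\PP_1$ has density $\mathcal L$ with respect to $\PP_0$, then $\PP_0(E)+\PP_1(E^c)\ge1/(2\EE_0\mathcal L^2)$ for every event $E$.
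\end{lemma}

\begin{proof}
The left side is at least $\EE_0\min(\mathcal L,1)$. By Cauchy--Schwarz, $(\EE_0\sqrt{\mathcal L})^2\le2\EE_0\min(\mathcal L,1)$. By H\"older, $1=(\EE_0\mathcal L)^3\le(\EE_0\sqrt{\mathcal L})^2\,\EE_0\mathcal L^2$.
\end{proof}

\section{The Multiscale Characteristic Lattice Algorithm}\label{sec:mcla}

\subsection{From RCLA to MCLA}

We change RCLA in two ways. We test overlapping blocks of cells, so that each shape point lies well inside some block. We also use the positions of the points in a block, and not only their number.

Let $1/\delta\ge2$ be an integer. A \emph{window} is a cube $W=v+[-\delta,\delta)^m$ with center $v\in\{\delta,2\delta,\dots,1-\delta\}^m$. Repeated bisection divides $W$ into half-open \emph{cubes of depth $j$}, each with $2^m$ children. Their side length and expected noise count are
\[
r_j=2^{1-j}\delta,\qquad \mu_j=\lambda r_j^m.
\]

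\begin{definition}
Put $p_*=2^{-m-2}$. A \emph{score} is specified by a depth $d\ge0$, a tilt $\tau>0$, and weights $p_1,\dots,p_d\in[p_*,1-p_*]$. It assigns to each cube $Q$ the number
\[
Z(Q)=\begin{cases}
(1+\tau)^{|X\cap Q|}e^{-\tau\mu_d}&\text{if $Q$ has depth $d$},\\[4pt]
\displaystyle\prod_{Q'\text{ child of }Q}\bigl(1-p_j+p_jZ(Q')\bigr)&\text{if $Q$ has depth $j-1<d$}.
\end{cases}
\]
Given $\delta$, a list of scores and a threshold $\theta>1$, \emph{MCLA} retains each window $W$ for which $Z(W)\ge\theta$ for some score in the list. Its output $\widehat X$ is the set of centers of the retained windows. If no window is retained, it outputs one arbitrary point of $\mathcal D$.
\end{definition}

A score of depth $0$ gives a count threshold, as in RCLA. Every score increases when points are added to $X$. If $Q\cap\Xs=\varnothing$, then $\EE Z(Q)=1$, by the Poisson generating function and the independence of disjoint cubes. Markov's inequality therefore gives
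\begin{equation}\label{eq:null}
\PP(Z(W)\ge\theta)\le1/\theta\qquad\text{if }W\cap\Xs=\varnothing.
\end{equation}

\subsection{Stability theorem for MCLA}\label{sec:stab}

Fix a profile $\phi$ and assume $\delta\ge\xi_+$. Let $J$ be the largest depth with $r_J\ge h$, so that $\mu\le\mu_J<2^m\mu$. For $0\le j\le J$, let $k_j$ be the largest power of two not exceeding $\phi(r_j)$. By \eqref{eq:profile}, the number $k_J$ and all ratios $k_{j-1}/k_j$ lie in $\{1,2,4,\dots,2^m\}$. Moreover $k_i\ge2^{b(j-i)-1}k_j$ for $i\le j$. With $\gamma=2/(1-2^{-b})$, it follows that
\begin{equation}\label{eq:geom}
\sum_{i=0}^{j}\frac1{k_i}\le\frac\gamma{k_j},\qquad \sum_{i=j}^Jk_i\le\gamma k_j.
\end{equation}

\begin{definition}
Put $C_0=2\cdot32^m$. A \emph{core} of a window $W$ is a nonempty finite set $A\subset W$ that meets at most $C_0|A|/k_j$ cubes of depth $j$, for each $0\le j\le J$.
\end{definition}

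Taking $j=0$ shows that every core satisfies
\begin{equation}\label{eq:size}
|A|\ge\phi(\delta)/(2C_0).
\end{equation}
We construct cores for general measures, for later use.

\begin{lemma}\label{lem:core}
Let $\omega$ be a finite measure with compact support $S\subset\mathcal D$ such that $\omega(U(x,r))\ge\phi(r)$ for $x\in S$ and $0<r\le1$. For each $x_0\in S$ there are a window $W$ and a Borel set $A$ with $x_0\in A\subset S\cap W$, such that $A$ meets at most $32^m\omega(A)/k_j$ cubes of each depth $j\le J$. In particular, each point of a $\phi$-dense set $S$ belongs to a core contained in $S$.
\end{lemma}

\begin{proof}
Let $W$ be a window whose center is nearest to $x_0$ in every coordinate. Then $\mathcal D\cap U(x_0,\delta/4)\subset W$. Put $e_j=r_j/16$ and
\[
A_0=\{x_0\},\qquad A_{j+1}=S\cap\bigcup_{x\in A_j}U(x,e_j),\qquad A=\bigcup_{j\ge0}A_j.
\]
The sets $A_j$ are compact and increasing. In the maximum norm, each point of $A$ is within $\sum_{i\ge j}e_i=2e_j$ of $A_j$. For $j=0$ this gives $A\subset W$.

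Choose a maximal subset $F\subset A_j$ with mutual distances greater than $2e_j$. The sets $S\cap U(x,e_j)$, $x\in F$, are disjoint subsets of $A$, each of measure at least $\phi(e_j)\ge16^{-m}k_j$. Hence $|F|\le16^m\omega(A)/k_j$. The balls $U(x,4e_j)$, $x\in F$, cover $A$, and each meets at most $2^m$ cubes of depth $j$. For the last statement, let $\omega$ be the counting measure of $S$.
\end{proof}

\begin{lemma}\label{lem:tree}
Put $C_1=2^m\gamma C_0\log(1/p_*)$. Let $A$ be a core of $W$, and let $\mathcal H$ be a nonempty family of cubes of depth $j\le J$ that meet $A$. For every score of depth at least $j$ and every input cloud,
\[
\log Z(W)\ge\sum_{Q\in\mathcal H}\log Z(Q)-\frac{C_1|A|}{k_j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:geom}, the members of $\mathcal H$ have at most $\gamma C_0|A|/k_j$ strict ancestors in total. In the product defining $Z$ at such an ancestor, bound the factor of a child $Q'$ from below by $p_*Z(Q')$ if $Q'$ contains a member of $\mathcal H$, and by $p_*$ otherwise.
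\end{proof}

A \emph{count score} is a score whose weights all equal $1/2$.

\begin{lemma}\label{lem:count}
Consider a count score of depth $j\le J$ with $t:=\log(1+\tau)\ge8C_1/k_j$. Let $A\subset\Xs$ be a core of $W$. Call a cube $Q$ of depth $j$ \emph{heavy} if $|A\cap Q|\ge2\tau\mu_j$. If at least half of $A$ lies in heavy cubes, then
\[
\PP\bigl(\log Z(W)<t|A|/16\bigr)\le e^{-t|A|/16}.
\]
\end{lemma}

\begin{proof}
Since $\tau/(1+\tau)\le t$, a heavy cube satisfies
\[
\EE Z(Q)^{-1}\le\exp\Bigl(-t|A\cap Q|+\frac{\mu_j\tau^2}{1+\tau}\Bigr)\le e^{-t|A\cap Q|/2}.
\]
Lemma~\ref{lem:tree} and independence give $\EE Z(W)^{-1}\le e^{-t|A|/4+C_1|A|/k_j}\le e^{-t|A|/8}$. Now apply Markov's inequality.
\end{proof}

We now choose the scores. Put $\mu_*=e^{-8C_1}/2$.

\medskip\noindent\emph{Sparse noise: $\mu_J\le\mu_*$.} We use only the count score of depth $J$ with $\tau=1/(2\mu_J)$.

\medskip\noindent\emph{Dense noise: $\mu_J>\mu_*$.} Here $\kappa\le C$. Put $\rho_j=k_j^2/\mu_j$, and let $u$ be the largest depth with $r_u\ge\xi_+$. Since $\xi_+<1$, we have $\mathcal E(\xi_+)=K\lambda$. The interval $[r_{j+1},r_j]$ contributes at most $2^{m+2}\lambda\rho_j$ to this integral, so $\sum_{j=u}^J\rho_j\ge2^{-m-2}K$. By \eqref{eq:geom}, the indices with $\rho_j<k_j/k_u$ contribute at most $\gamma$ to this sum. Thus, for large $K$, there is a least $s\in[u,J]$ with $\rho_s\ge k_s/k_u$, and
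\begin{equation}\label{eq:s}
\Sigma:=\sum_{j=s}^J\rho_j\ge2^{-m-2}K-\gamma,\qquad
\max\{k_s,\,k_s/\rho_s\}\le k_u\le2^m\phi(\xi_+).
\end{equation}
We use two scores. The first is the count score of depth $s$ with $\log(1+\tau)=8C_1/k_s$. The second, the \emph{fine score}, has depth $J$ and is given by
\[
\sigma_j^2=\frac1{384\,\Sigma}\max_{s\le i\le J}2^{-|i-j|/2}\rho_i\quad(0\le j\le J),\qquad
p_j=2^{-m/2}\frac{\sigma_{j-1}}{\sigma_j},\qquad \tau=\frac{\sigma_J}{\sqrt{\mu_J}}.
\]
These weights are admissible because $\sigma_{j-1}/\sigma_j\in[2^{-1/4},2^{1/4}]$. From the definitions and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we get
\begin{equation}\label{eq:sigma}
\sum_{j=0}^J\sigma_j^2\le\frac1{64},\qquad
\sum_{j=s}^J\sigma_j\sqrt{\rho_j}\ge\sqrt{\frac\Sigma{384}},\qquad
k_j\,\tau\prod_{i=j+1}^Jp_i=\sigma_j\sqrt{\rho_j}.
\end{equation}

The fine score is needed when every $\rho_j$ is small and only their sum is large. The next two lemmas concern this score. Let $Z^0$ be its value on $\Xn$ alone. For a cube $Q$ of depth $j\ge1$, put
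\[
q(Q)=\frac{p_jZ^0(Q)}{1-p_j+p_jZ^0(Q)}.
\]
For $x\in W$, let $Q_j=Q_j(x)$ be the cube of depth $j$ containing $x$. Call $x$ \emph{good} if
\[
\frac12\le Z^0(Q_j)\le\frac32\quad\text{and}\quad\prod_{i=j+1}^Jq(Q_i)\ge\frac13\prod_{i=j+1}^Jp_i\qquad\text{for all }s\le j\le J.
\]
This event depends only on the noise in $Q_s(x)$.

\begin{lemma}\label{lem:good}
Each $x\in W$ is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\ell_j=\log\EE Z^0(Q_j)^2$. Then $\ell_J=\tau^2\mu_J=\sigma_J^2$ and
\[
\ell_{j-1}=2^m\log\bigl(1+p_j^2(e^{\ell_j}-1)\bigr)\le\frac{\sigma_{j-1}^2}{\sigma_j^2}(e^{\ell_j}-1).
\]
By Lemma~\ref{lem:rec}, $\sum_j\ell_j\le1/32$. By Chebyshev's inequality, the probability that $|Z^0(Q_j)-1|>1/2$ for some $j$ is at most $4\sum_j(e^{\ell_j}-1)\le4(e^{1/32}-1)<1/4$.

Put $M_J=Z^0(Q_J)$ and $M_{j-1}=M_j\prod_{Q'}(1-p_j+p_jZ^0(Q'))$, where $Q'$ runs over the children of $Q_{j-1}$ other than $Q_j$. Each new product is independent of $M_J,\dots,M_j$, has mean $1$, and has second moment at most $e^{\ell_{j-1}}$. So $M_J,\dots,M_s$ is a martingale of mean $1$ with $\EE M_s^2\le e^{1/32}$. By Doob's inequality, $\max_j|M_j-1|>1/2$ has probability less than $1/4$. Finally,
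\[
\frac{q(Q_i)}{p_i}=\frac{Z^0(Q_i)\,M_{i-1}}{Z^0(Q_{i-1})\,M_i},\qquad\text{so}\qquad
\prod_{i=j+1}^J\frac{q(Q_i)}{p_i}=\frac{M_j}{Z^0(Q_j)}.
\]
Outside the two exceptional events, this ratio is at least $1/3$.
\end{proof}

The next lemma is the main step. It is deterministic.

\begin{lemma}\label{lem:amp}
Let $A\subset\Xs$ be a core of $W$. If at least $|A|/8$ points of $A$ are good, then the fine score satisfies $\log Z(W)\ge|A|/k_s$.
\end{lemma}

\begin{proof}
Let $G$ be the set of good points of $A$, and let $Z^G\le Z$ be the fine score of $\Xn\cup G$. Suppose, for a contradiction, that $\log Z^G(W)<|A|/k_s$.

Put $w(Q)=\log(Z^G(Q)/Z^0(Q))$. It is positive if $Q$ meets $G$, and zero otherwise. At depth $J$ we have $w(Q)=t|G\cap Q|$, where $t=\log(1+\tau)$. At smaller depths,
\begin{equation}\label{eq:w}
w(Q)=\sum_{Q'\text{ child of }Q}g_{q(Q')}\bigl(w(Q')\bigr),\qquad g_q(w)=\log(1-q+qe^w).
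\end{equation}
For $y\ge0$,
\[
g_q'(y)=\frac q{1-(1-q)(1-e^{-y})}\ge q\exp\bigl((1-q)(1-e^{-y})\bigr).
\]
By concavity, the mean of $1-e^{-y}$ on $[0,w]$ is at least $(1-e^{-w})/2\ge w/(2+2w)$. Jensen's inequality therefore yields
\begin{equation}\label{eq:gain}
g_q(w)\ge qw\exp\Bigl(\frac{1-q}2\cdot\frac w{1+w}\Bigr).
\end{equation}

Write $\avg{\cdot}$ for the average over $x\in G$. For $s\le j\le J$, put
\[
w_j=w(Q_j(x)),\qquad a_j=|G\cap Q_j(x)|,\qquad f_j=\frac{k_jw_j}{a_j},\qquad F_j=\exp\avg{\log f_j}.
\]
At most $C_0|A|/k_j$ cubes of depth $j$ meet $G$, and each of them has $Z^0\ge1/2$. By Lemma~\ref{lem:tree}, our supposition, and $k_s\ge k_j$, the sum of $w$ over these cubes is at most $(1+C_0+C_1)|A|/k_j$. With $C_2=8(1+C_0+C_1)$, we obtain
\[
F_j\le\avg{f_j}\le C_2,\qquad \avg{k_j/a_j}\le C_2.
\]
Two applications of Jensen's inequality now give
\begin{equation}\label{eq:avg}
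\avg{\frac{w_j}{1+w_j}}=\avg{\frac{f_j}{f_j+k_j/a_j}}\ge\frac{F_j}{\exp\avg{\log(f_j+k_j/a_j)}}\ge\frac{F_j}{2C_2}.
\end{equation}

Let $j>s$. By \eqref{eq:w}, $w_{j-1}/a_{j-1}$ is the average of $g_{q(Q_j)}(w_j)/a_j$ over the points of $G\cap Q_{j-1}$. At good points $1-q(Q_j)\ge p_*/2$. By concavity of the logarithm, \eqref{eq:gain} and \eqref{eq:avg},
\[
\avg{\log\frac{w_{j-1}}{a_{j-1}}}\ge\avg{\log\frac{w_j}{a_j}}+\avg{\log q(Q_j)}+c_2F_j,\qquad c_2=\frac{p_*}{8C_2}.
\]
Sum these inequalities, starting from $w_J/a_J=t$. The definition of a good point and \eqref{eq:sigma} give
\[
F_j\ge\frac t{3\tau}\,\sigma_j\sqrt{\rho_j}\;e^{c_2T_{j+1}}\qquad(s\le j\le J),\qquad\text{where }T_j=\sum_{i=j}^JF_i,\quad T_{J+1}=0.
\]
Since $T_j-T_{j+1}=F_j\le C_2$, it follows that
\[
\frac t{3\tau}\sqrt{\frac\Sigma{384}}\le\sum_{j=s}^JF_je^{-c_2T_{j+1}}
\le e^{c_2C_2}\sum_{j=s}^J\int_{T_{j+1}}^{T_j}e^{-c_2y}\,dy\le\frac{e^{c_2C_2}}{c_2}.
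\]
Here $t/\tau\ge1/(1+\tau)\ge1/(1+\mu_*^{-1/2})$. So $\Sigma$ is bounded by a constant independent of $K$. For large $K$ this contradicts \eqref{eq:s}.
\end{proof}

\begin{proposition}\label{prop:detect}
There is $c_0=c_0(m,b)>0$ with the following property. If $\Xs$ contains a core of $W$, then with probability at least $1-e^{-c_0I_+(\delta)}$ one of the chosen scores satisfies $Z(W)\ge e^{c_0I_+(\delta)}$.
\end{proposition}

\begin{proof}
Let $A$ be the core. For sparse noise, $2\tau\mu_J=1$, so every cube of depth $J$ that meets $A$ is heavy. Also $t=\log(1+\tau)\ge8C_1$ and $\kappa\le\log(2+2^{m+1}\tau)\le Ct$. By \eqref{eq:size} and $\phi(\xi_+)\ge1$, we have $t|A|\ge cI_+(\delta)$. Lemma~\ref{lem:count} gives the claim.

For dense noise, \eqref{eq:size}, \eqref{eq:s} and $\kappa\le C$ show that $|A|/\phi(\xi_+)$ and $|A|/k_s$ are both at least $cI_+(\delta)$. If at least half of $A$ lies in cubes that are heavy for the count score of depth $s$, then Lemma~\ref{lem:count} again applies.

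Otherwise more than half of $A$ lies in the remaining cubes of depth $s$. The count score has tilt $e^{8C_1/k_s}-1\le e^{8C_1}/k_s$. So each of these cubes holds at most
\[
D:=2e^{8C_1}\mu_s/k_s=2e^{8C_1}k_s/\rho_s\le C\phi(\xi_+)
\]
points of $A$. The numbers of good points of $A$ in these cubes are independent and lie in $[0,D]$. By Lemma~\ref{lem:good}, their sum has mean at least $|A|/4$. By Chernoff's bound, the sum is at least $|A|/8$ except with probability $e^{-|A|/(32D)}\le e^{-cI_+(\delta)}$. Lemma~\ref{lem:amp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Xs$ be $\phi$-dense, and let $\Xn$ be an HPPP of intensity $\lambda>0$. Let $1/\delta\ge2$ be an integer, with $\delta\ge\xi_+$. Run MCLA with the scores above and $\theta=e^{c_0I_+(\delta)}$. Then, with probability at least $1-2\delta^{-m}e^{-c_0I_+(\delta)}$,
\[
d_B\bigl(B_n(\Xs),B_n(\widehat X)\bigr)\le d_H(\Xs,\widehat X)\le\sqrt m\,\delta\qquad\text{for all }n\ge0.
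\]
On the same event, $|\widehat X|$ is at most $2^m$ times the number of lattice cells of side $\delta$ that meet $\Xs$.
\end{theorem}

\begin{proof}
There are at most $\delta^{-m}$ windows and at most two scores. By \eqref{eq:null} and Proposition~\ref{prop:detect}, the following holds with the stated probability: no window disjoint from $\Xs$ is retained, and every window with a core in $\Xs$ is retained. Then each retained window contains a shape point. By Lemma~\ref{lem:core}, each shape point lies in a retained window. All points of a window are within $\sqrt m\,\delta$ of its center, so $d_H(\Xs,\widehat X)\le\sqrt m\,\delta$, and Proposition~\ref{prop:stab} applies. The size bound holds because each cell lies in at most $2^m$ windows.
\end{proof}

\subsection{Implementation of MCLA}

All empty cubes of a given depth have the same score, which is at most $1$. Only nonempty cubes need to be visited, so MCLA uses $O((|X|+1)\log(2/h))$ real operations and table look-ups.

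The choice of $\delta$ and of the scores can be made without knowing $\phi$. Fix an integer $H\ge1$ and consider all the scales $\delta=2^{-1},\dots,2^{-H}$. If $h\ge2^{-H}$, the scores of Section~\ref{sec:stab} depend on $\phi$ only through $s\le J\le H$ and $(k_0,\dots,k_J)$. For each $J$, this sequence has at most $(m+1)^{J+1}$ possible values. List the scores given by all these choices. The total number $T$ of pairs of a window and a score, over all scales, is at most $2^{CH}$.

\emph{Automatic MCLA} marks a window if one of its scores is at least $2^{H+1}T$. It outputs the centers of the marked windows that meet no smaller marked window, or one arbitrary point of $\mathcal D$ if there are none. This pruning is in the spirit of Lepski's method \cite{Lep} and of \cite{BDWW}. The running time is $(|X|+1)2^{O(H)}$.

\begin{theorem}\label{thm:auto}
For every profile with $h\ge2^{-H}$ and every $\phi$-dense $\Xs$, automatic MCLA satisfies, with probability at least $1-2^{-H}$,
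\[
\err(\Xs,\widehat X)\le C\,\phi^{-1}\bigl(\phi(\xi_+)(1+H/\kappa)\bigr).
\]
\end{theorem}

\begin{proof}
Let $\delta$ be the least power of two that is at least $R\,\phi^{-1}(\phi(\xi_+)(1+H/\kappa))$, where $R\ge1$ is a large constant. Since $\err\le\sqrt m$ always, we may assume $\delta\le1/2$. We have $\delta\ge\xi_+\ge2^{-H}$ and $I_+(\delta)\ge R^bH$. Hence $e^{c_0I_+(\delta)}\ge2^{H+1}T$ for large $R$. By \eqref{eq:null}, Lemma~\ref{lem:core} and Proposition~\ref{prop:detect}, with probability at least $1-2^{-H}$, every marked window contains a shape point and every shape point lies in a marked window of side $2\delta$.

On this event all larger marked windows are pruned, so each output point is within $\sqrt m\,\delta$ of $\Xs$. Conversely, start from a marked window of side $2\delta$ containing a given shape point. Pass to a smaller marked window meeting the current one for as long as possible. The last window survives the pruning, and the diameters along the chain sum to at most $4\sqrt m\,\delta$. Thus $d_H(\Xs,\widehat X)\le4\sqrt m\,\delta$.
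\end{proof}

\section{Comparison with Other Algorithms}\label{sec:opt}

\subsection{Shapes that are hard to detect}

Let $Q\subset\mathcal D$ be a half-open cube of side $r>h/8$. In this section, depths refer to the bisection of $Q$, and we redefine the notation accordingly. Put $r_j=2^{-j}r$ and $\mu_j=\lambda r_j^m$. Let $J$ be the least $j\ge0$ with $4r_j\le h$. For $j\le J$, let $k_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $\phi(4r_j)$. Then
\[
r_J>h/8,\qquad k_J=1,\qquad k_j\le C\phi(r_j),\qquad d_j:=k_{j-1}/k_j\in\{1,2,4,\dots,2^m\}.
\]

Select $Q$. In each selected cube of depth $j-1<J$, select a uniformly random set of $d_j$ children. Place one uniform point in each selected cube of depth $J$. All choices are independent. Call the resulting set $\Gamma$. A selected cube of depth $j$ holds $k_j\ge\phi(4r_j)$ points of $\Gamma$. Since $\phi\le1$ on $(0,h]$, it follows that
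\begin{equation}\label{eq:gamma}
|\Gamma\cap U(x,y)|\ge\phi(y)\qquad(x\in\Gamma,\ 0<y\le4r).
\end{equation}

\begin{lemma}\label{lem:second}
The law of $\Xn\cup\Gamma$ has a density $\mathcal L_r$ with respect to the law of $\Xn$, which depends only on the points in $Q$. Under the latter law,
\[
\log\EE\mathcal L_r^2\le C\kappa\max\{1,\phi(r)/\phi(\xi_-)\}.
\]
If $J=0$, then $\EE\mathcal L_r^2=1+1/(\lambda r^m)$.
\end{lemma}

\begin{proof}
Let $e^{\ell_j}$ be the second moment of the density for the construction started in one cube of depth $j$. At depth $J$, the density is the number of points in the cube divided by $\mu_J$. Hence $\ell_J=\log(1+1/\mu_J)$. At depth $j-1$, the density is the average, over sets $V$ of $d_j$ children, of the product of the densities of the members of $V$. So $e^{\ell_{j-1}}=\EE\,e^{\ell_j|V\cap V'|}$, where $V$ and $V'$ are independent and uniform. In particular $\ell_{j-1}\le d_j\ell_j$, and therefore
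\begin{equation}\label{eq:crude}
\ell_0\le(k_0/k_j)\,\ell_j\qquad(0\le j\le J).
\end{equation}
If $\xi_-<2h$, take $j=J$. This gives $\ell_0\le C\kappa\phi(r)$, which suffices because $\phi(\xi_-)\le2^m$.

Now let $\xi_-\ge2h$. With $v=e^{\ell_j}-1$,
\[
e^{\ell_{j-1}}=\EE\sum_{F\subset V}v^{|F|}\mathbf 1_{F\subset V'}\le\bigl(1+2^{-m}d_jv\bigr)^{d_j}.
\]
Thus $\ell_{j-1}\le(x_{j-1}/x_j)(e^{\ell_j}-1)$ for $x_j=k_j^2/\mu_j$, and also $\ell_J\le x_J$. Let $u$ be the least depth with $r_u\le\xi_-$. If $r_j\ge2h$, then $x_j\le C(\mathcal E(r_j)-\mathcal E(r_j/2))/\lambda$ by \eqref{eq:profile}. At most four depths have $r_j<2h$, and for them $x_j\le C/\mu\le C\mathcal E(2h)/\lambda$. Hence
\[
\sum_{j=u}^Jx_j\le C\mathcal E(\xi_-)/\lambda\le C/K\le1/3
\]
for large $K$. Lemma~\ref{lem:rec} gives $\ell_u\le1$, so $\ell_0\le k_0/k_u$ by \eqref{eq:crude}. If $u=0$, this ratio is $1$. Otherwise $r_u>\xi_-/2$, and the ratio is at most $C\phi(r)/\phi(\xi_-)$. As $\kappa\ge\log2$, the proof is complete.
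\end{proof}

\subsection{Comparison with arbitrary algorithms}\label{sec:all}

An \emph{estimator} is any measurable function of $X$. It may depend on $\phi$ and $\lambda$.

\begin{lemma}\label{lem:two}
Let $L\in\{1,2,4,\dots\}$ and suppose $r=1/(4L)>h/8$. For every barcode-valued estimator $\widehat B$, there is a $\phi$-dense $\Xs$ with
\[
\PP\bigl(d_B(\widehat B,B_0(\Xs))\ge r/8\bigr)\ge\frac1{4(1+L^{-m}\EE\mathcal L_r^2)}.
\]
\end{lemma}

\begin{proof}
Divide $\mathcal D$ into $L^m$ cells $z+[0,4r)^m$. In each corner $z+[0,r)^m$, place a cluster of $\lceil\phi(1)\rceil$ points of diameter at most $\min\{h,r/2\}$. The union $S_0$ of the clusters is $\phi$-dense. Choose a cell uniformly at random, generate $\Gamma$ in its subcube $z+[2r,3r)^m$, and let $S_1=S_0\cup\Gamma$. Then $S_1$ is $\phi$-dense too. Indeed, around a point of $\Gamma$, radii up to $4r$ are covered by \eqref{eq:gamma}, and larger balls contain a cluster.

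The clusters and $\Gamma$ are at mutual distance at least $r$. Counting the infinite bar, $B_0(S_1)$ thus has at least $L^m+1$ bars of length at least $r/2$. On the other hand, $B_0(S_0)$ has only $L^m$ bars longer than $r/4$. All these bars start at $0$, so $d_B(B_0(S_0),B_0(S_1))\ge r/4$.

The density of $\Xn\cup\Gamma$ is now an average of $L^m$ independent copies of $\mathcal L_r$. Its second moment is at most $1+L^{-m}\EE\mathcal L_r^2$. Since $S_0$ is fixed, we can apply Lemma~\ref{lem:lecam} to the event $d_B(\widehat B,B_0(S_0))\ge r/8$. Its complement implies $d_B(\widehat B,B_0(S_1))\ge r/8$. Hence either $S_0$ or some value of $S_1$ has the required property.
\end{proof}

We obtain the converse of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$ and $\xi_-\le\delta\le1/(40\sqrt m)$. For every estimator $\widehat B$, there is a $\phi$-dense $\Xs$ with
\[
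\PP\bigl(d_B(\widehat B,B_0(\Xs))>\sqrt m\,\delta\bigr)\ge\tfrac18\min\bigl\{1,\ \delta^{-m}e^{-CI_-(\delta)}\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $L$ be the largest power of two not exceeding $1/(40\sqrt m\,\delta)$. Then $r=1/(4L)$ lies in $[10\sqrt m\,\delta,20\sqrt m\,\delta]$, and $L^m\ge c\delta^{-m}$. By Lemma~\ref{lem:second}, $\EE\mathcal L_r^2\le e^{CI_-(\delta)}$. Apply Lemma~\ref{lem:two}. The factor $c$ is absorbed in the exponent because $I_-(\delta)\ge\log2$.
\end{proof}

Let $\mathfrak R=\inf_{\widehat X}\sup_{\Xs}\EE\,\err(\Xs,\widehat X)$ be the minimax error, over all estimators and all $\phi$-dense shapes. Define
\[
\Delta_\pm=\min\Bigl\{1,\ \phi^{-1}\Bigl(\phi(\xi_\pm)\Bigl(1+\frac{\log(1/\xi_\pm)}\kappa\Bigr)\Bigr)\Bigr\}.
\]

\begin{theorem}\label{thm:minimax}
For every profile $\phi$ and every $\lambda\ge1$,
\[
c\,\Delta_-\le\mathfrak R\le C\,\Delta_+ .
\]
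MCLA attains the upper bound. The lower bound holds already in degree $0$, for all barcode-valued estimators.
\end{theorem}

\begin{proof}
For the upper bound, fix $R\ge1$ with $c_0R^b\ge m+1$. Since $\err\le\sqrt m$, we may assume $R\Delta_+\le1/2$. Choose $\delta\in[R\Delta_+,2R\Delta_+]$ with $1/\delta\ge2$ an integer. Then $\delta\ge\xi_+$ and $I_+(\delta)\ge R^b\log(1/\xi_+)\ge R^b\log(1/\delta)$. The failure probability in Theorem~\ref{thm:main} is at most $2\delta$, so the expected error is at most $3\sqrt m\,\delta$.

For the lower bound, we first show that $\mathfrak R\ge c\xi_-$. If $\xi_-\ge2h$, then $\lambda\ge\mathcal E(2h)\ge ch^{-m}$, so $\kappa\le C$. Take $r=1/(4L)\in(\xi_-/8,\xi_-/4]$. By Lemma~\ref{lem:second}, $\EE\mathcal L_r^2\le C$. If $\xi_-<2h$, take $r=1/(4L)\in(h/8,h/4]$. Then $J=0$ and $L^{-m}\EE\mathcal L_r^2\le1+4^m/\lambda$. In both cases Lemma~\ref{lem:two} gives $\mathfrak R\ge c\xi_-$.

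Now put $\Lambda=\log(1/\xi_-)$ and $\delta=\epsilon\Delta_-$, where $\epsilon$ is a small constant. If $\delta<\xi_-$, we are done. Otherwise
\[
1\le\phi(\delta)/\phi(\xi_-)\le\epsilon^b(1+\Lambda/\kappa).
\]
For $\epsilon^b\le1/2$ this forces $\Lambda\ge\kappa$, and so $I_-(\delta)\le2\epsilon^b\Lambda$. Moreover $\Delta_-\le\xi_-(1+2\Lambda)^{1/b}\le Ce^{-\Lambda/2}$. For small $\epsilon$ we thus have $\delta\le\min\{e^{-\Lambda/2},1/(40\sqrt m)\}$, and the minimum in Theorem~\ref{thm:lower} equals $1$. Hence $\mathfrak R\ge\delta/8$.
\end{proof}

\begin{remark}
The lower bounds do not rely on shapes with very many points. In Lemma~\ref{lem:two}, run the tree construction in $\mathcal D$ down to depth $i=\log_2L$ and fix one outcome. Use only the selected cells, with clusters of $k_i$ points. Then $S_0$ and $S_1$ are still $\phi$-dense, by the argument for \eqref{eq:gamma}, and have at most $C\phi(1)$ points. The number of cells is at least $c\phi(1)/\phi(r)\ge cr^{-b}$. So, for shapes with at most $C\phi(1)$ points, Theorem~\ref{thm:lower} holds with $\delta^{-b}$ in place of $\delta^{-m}$. Theorem~\ref{thm:minimax} then holds, with the same proof, when $\lambda\ge1$ is replaced by $\mu\phi(1)\ge1$.
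\end{remark}

\subsection{Comparison with RCLA}\label{sec:rcla}

The first experiment of \cite{COPY} uses a circle in the unit square. Let $m=2$, and let $\Xs$ consist of $N$ equally spaced points on the circle of radius $1/4$ about $(1/2,1/2)$. Let $Y$ be the output of RCLA with parameters $(\delta,k)$, where $1/\delta$ is an integer and the representatives are arbitrary points of the retained cells. An empty output counts as infinite error.

\begin{proposition}\label{prop:rcla}
There is an absolute constant $\eta>0$ such that, for all $N\ge1/\eta$, all $\lambda\ge N^2$ and all $(\delta,k)$,
\[
\PP\bigl(\err(\Xs,Y)>\eta\bigr)\ge1/2.
\]
\end{proposition}

\begin{proof}
The inscribed polygon is a cycle in $VR_{1/N}(\Xs)$. For $\varepsilon<1/8$, the convex hull of each simplex of $VR_\varepsilon(\Xs)$ avoids the center, about which this cycle winds once. So $B_1(\Xs)$ has a bar containing $[1/N,1/9]$. The finite bars of $B_0(\Xs)$ have length at most $1/N$. Suppose $\err(\Xs,Y)\le\eta\le1/300$. Then $B_1(Y)$ has a bar containing $[1/100,1/10]$, so $Y$ has diameter at least $1/5$. Also $VR_{2\eta}(Y)$ is connected, so $|Y|\ge1/(20\eta)$.

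Let $P$ be a Poisson variable with mean $\lambda\delta^2$, and put $q=\PP(P\ge k)$. First assume $q\ge10^7\delta^2$, so that $\delta<1/800$. Divide $\mathcal D$ into $200^2$ equal squares. Each contains at least $(400\delta)^{-2}$ cells, which are retained independently with probability at least $q$. Hence $Y$ meets every square with probability at least $1-200^2e^{-10^7/400^2}>1/2$. In that case the closed disks of radius $1/50$ about $Y$, intersected with $[0,1]^2$, form a convex cover of $[0,1]^2$. By the nerve theorem its nerve is contractible, and it lies between $VR_{1/100}(Y)$ and $VR_{1/50}(Y)$. So no bar of $B_1(Y)$ contains $[1/100,1/10]$.

Now assume $q<10^7\delta^2$. We show that $\EE|Y|\le C$; Markov's inequality then finishes the proof for small $\eta$. The cells without shape points contribute at most $10^7$. The density of $P+i$ with respect to $P$ is $P(P-1)\cdots(P-i+1)/(\lambda\delta^2)^i$, and its second moment is
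\[
V_i=\sum_{l=0}^i\binom il^2\frac{l!}{(\lambda\delta^2)^l}\le e^{i^2/(\lambda\delta^2)}.
\]
By Cauchy--Schwarz, a cell with $i$ shape points is retained with probability at most $\sqrt{qV_i}$. If $\delta\ge1/(2N)$, at most $C/\delta$ cells meet the circle, and each has $i\le CN\delta$. Thus $V_i\le C$, and each is retained with probability at most $C\delta$. If $\delta<1/(2N)$, exactly $N$ cells meet $\Xs$, each with $i=1$. Each is retained with probability at most $C(\delta^2+1/\lambda)^{1/2}\le C/N$. In both cases $\EE|Y|\le C$.
\end{proof}

\section{Application to $b$-Dimensional Shapes}\label{sec:app}

We now take $\phi(r)=Nr^b$, for which $h=N^{-1/b}$ and $\mu=\lambda N^{-m/b}$.

\begin{corollary}\label{cor:power}
There are constants $\mu'\in(0,1/2]$ and $\mu''$, depending only on $m$ and $b$, such that the following holds for $N\ge2$ and $\lambda\ge1$.
\begin{enumerate}
\item If $\mu\le\mu'$, then $\displaystyle\mathfrak R\asymp\Bigl(\frac{\log N}{N\log(1/\mu)}\Bigr)^{1/b}$.
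\item If $b>m/2$ and $\mu\ge\mu'$, then
\[
\mathfrak R\asymp\zeta\,\bigl(\log(e/\zeta)\bigr)^{1/b},\qquad \zeta=\min\bigl\{1,(\lambda/N^2)^{1/(2b-m)}\bigr\}.
\]
\item If $b=m/2$ and $\mu\ge\mu'$, then
\[
c\min\Bigl\{1,e^{c\lambda/N^2}\Bigl(\frac{\log N}N\Bigr)^{1/b}\Bigr\}\le\mathfrak R\le C\min\Bigl\{1,e^{C\lambda/N^2}\Bigl(\frac{\log N}N\Bigr)^{1/b}\Bigr\}.
\]
\item If $b<m/2$ and $\mu\ge\mu''$, then $\mathfrak R\asymp1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:minimax}, using
\[
\mathcal E(r)=h^{-m}\int_1^{r/h}y^{2b-m-1}\,dy,\qquad
\Delta_\pm\asymp\xi_\pm\Bigl(1+\frac{\log(1/\xi_\pm)}\kappa\Bigr)^{1/b}.
\]
For small $\mu$ we have $h\le\xi_\pm\le2h$ and $\kappa\asymp\log(1/\mu)\le(m/b)\log N$. This gives (1). In the other cases $\kappa\asymp1$. If $b>m/2$, then $\xi_\pm\asymp\zeta$. If $b<m/2$, the integral is bounded, so $\xi_-=1$ for large $\mu$.

If $b=m/2$, then $\mu=\lambda/N^2$ and $\xi_\pm=\min\{1,h\exp(K^{\pm1}\mu)\}$. This gives the upper bound in (3). It also gives the lower bound when $\mu/K\le\frac12\log(1/h)$, since then $\log(1/\xi_-)\ge c\log N$. Otherwise use $he^{\mu/K}\ge h^{3/4}e^{\mu/(2K)}$ and $h^{-1/4}\ge c(\log N)^{1/b}$.
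\end{proof}

The circle of Section~\ref{sec:rcla} is $\phi$-dense for $\phi(r)=Nr/2$, and it has $b=m/2$. So MCLA has expected error $O(\log N/N)$ at $\lambda=N^2$, and $O(N^{-1/2})$ for all $1\le\lambda\le cN^2\log N$. By Proposition~\ref{prop:rcla}, RCLA is inconsistent for all $\lambda\ge N^2$.

The stability theorem also extends to random samples, which need not be $\phi$-dense.

\begin{corollary}\label{cor:iid}
Let $\nu$ be a non-atomic probability measure with compact support $S\subset\mathcal D$. Assume $N\nu(U(x,r))\ge\phi(r)$ for a profile $\phi$, all $x\in S$ and all $0<r\le1$. Let $\Xs$ consist of $N$ independent samples from $\nu$, independent of $\Xn$. For $\delta$ as in Theorem~\ref{thm:main}, put $I'=(\log2)\phi(\delta)/\phi(\xi_+)$, and run MCLA with $\theta=e^{c_0I'}$. Then $\err(S,\widehat X)\le\sqrt m\,\delta$ with probability at least $1-2\delta^{-m}e^{-cI'}$.
\end{corollary}

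\begin{proof}
Apply Lemma~\ref{lem:core} to $\omega=N\nu$. The resulting windows cover $S$. Fix one set $A$ for each of them. The case $j=0$ gives $\omega(A)\ge c\phi(\delta)\ge cI'$. By Chernoff's bound, $|A\cap\Xs|\ge\omega(A)/2$ except with probability $e^{-\omega(A)/8}$. In that case $A\cap\Xs$ is a core, because $C_0=2\cdot32^m$. Since $I'\le I_+(\delta)$, Proposition~\ref{prop:detect} applies conditionally on the sample. Windows disjoint from $S$ are handled by \eqref{eq:null}. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

For the measures of \cite{CGLM}, we may take $\phi(r)=aNr^b$ with $a\in(0,1]$ fixed. If $\lambda\le\mu'(aN)^{m/b}$, then $\phi(\xi_+)\le2^m$. Corollary~\ref{cor:iid} then gives error $O((\log N/N)^{1/b})$ with probability tending to one. For $b<m$, the noise-free rate thus persists when the proportion of shape points is as small as a constant times $N^{1-m/b}$.

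\section{Conclusion}\label{sec:con}

MCLA keeps the lattice structure, the data reduction and the error bound $\sqrt m\,\delta$ of RCLA. Theorems~\ref{thm:main} and~\ref{thm:lower} show that its failure probability is optimal over $\phi$-dense shapes, up to constant factors in the exponent and in the noise intensity. Proposition~\ref{prop:rcla} shows that tuning RCLA cannot achieve this.

The constants in our proofs are large and have not been optimized, and the intensity $\lambda$ is assumed known. The lower bounds concern general $\phi$-dense sets, and smooth shapes can admit faster rates \cite{GPVW}. For power profiles, the constant in the exponent at $b=m/2$ and the behavior in the range $\mu'<\mu<\mu''$ for $b<m/2$ remain open.

\end{document}
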